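# Edge Dynamics for Social Network Formation: Convergence, Cycles and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the network formation model of Celis and Mousavifar, in which an agent pays $c$ for each directed edge she builds and earns one unit for each agent within distance $k$. They proved that asynchronous edge dynamics converge when $k=\infty$, and asked whether this holds for finite $k$. We answer the question for every $c\ge1$: the dynamics converge from all initial networks if and only if $k=1$ or $k=\infty$. For every other $k$ and all large $n$, there is a network on $n$ agents from which no stable network can be reached. Moreover, for fixed finite $k\ge3$ and $c\ge1$ (or $k=2$ and $c\ge10$), deciding convergence is PSPACE-complete, and convergence can be certain yet take $2^{\Omega(n^{1/(2k)})}$ rounds. On the positive side, for $k=\infty$ and any $c>0$, some sequence of improvements with at most $3n$ edge additions reaches a stable network. In the bidirected model with positive costs, we lower the bound on the expected convergence time from $O(n^6)$ to $O(n^4)$.

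## 1. Introduction

Users of a social network revise their connections one at a time and without coordination. A stable network is a credible prediction for such a system only if these revisions lead to one. Celis and Mousavifar [4, 5] studied this issue in a model with three parameters:

1. the *cost* $c=c_s$ of initiating a connection,
2. the *cost* $c_\ell$ of accepting one, and
3. the *distance* $k$ beyond which an indirect connection is worthless.

In their *edge dynamics*, a random potential edge is chosen in each round, and its owner adds or deletes it if she strictly gains. Their main theorem states that in the directed setting ($c_\ell=0$) these dynamics converge when $k=\infty$. They left finite $k$ open, although it is the distance bound that separates their directed model from the classical one of Bala and Goyal [2].

We determine exactly which distances guarantee convergence when $c\ge1$: they are $k=1$ and $k=\infty$ (Theorem 8). For every other $k$, there are initial networks from which the agents change their edges forever, whatever the order in which they move. The reason is that a bounded distance lets identical agents, each free to connect to anyone, simulate asynchronous circuits. The same simulation shows that convergence is PSPACE-complete to decide and can be exponentially slow, for fixed finite $k\ge3$ and $c\ge1$, and for $k=2$ and $c\ge10$ (Theorem 22).

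We also sharpen both convergence theorems of [4]. For $k=\infty$ we give a path to convergence with at most $3n$ additions (Theorem 17). For $c_s,c_\ell>0$ we bound the expected number of rounds by $8n^4$ (Theorem 21).

We do not settle finite $k\ge2$ with $c<1$. Nor do we settle the conjecture of [4] that the random directed dynamics converge quickly when $k=\infty$.

## 2. Preliminaries

Let $V$ be a set of $n\ge2$ agents.

**Definition 1 (Networks and Reachability).** A *network* $G$ is a directed graph on $V$ without loops or parallel edges. Let $R_G(v)$ be the set of agents, including $v$, to which $v$ has a path of at most $k$ edges. We say that $v$ *reaches* these agents.

### 2.1. The Model

In the *directed setting*, each agent chooses her outgoing edges and has utility
$$U_G(v)=|R_G(v)|-c\cdot d_G^+(v),$$
where $c>0$ and $d_G^+(v)$ is her out-degree. Counting $v$ in $R_G(v)$ only shifts utilities by a constant.

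In the *bidirected setting*, a connection from $u$ to $v$ is usable only if $u$ buys a speaking edge $s_{uv}$ at cost $c_s>0$ and $v$ buys a listening edge $\ell_{vu}$ at cost $c_\ell>0$. An agent earns one unit for each agent she reaches along at most $k$ usable connections, and one for each agent that reaches her in this way. We work in the directed setting everywhere except Section 4.3.

### 2.2. Dynamics

**Definition 2 (Addable and Removable Edges).** The *value* of a potential edge $uv$ is $|R_{G+uv}(u)|-|R_{G-uv}(u)|$. An absent edge is *addable* if its value exceeds $c$. A present edge is *removable* if its value is below $c$. A *move* adds an addable edge or deletes a removable one.

**Definition 3 (Edge Dynamics).** Each round picks a potential edge uniformly at random and performs the corresponding move, if there is one.

The bidirected dynamics are the same: a uniformly chosen speaking or listening edge is added or deleted if its owner strictly gains.

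### 2.3. Stability

**Definition 4 (Stability and Convergence).** A network is *stable* if it admits no move. The dynamics *converge* from $G$ if, started at $G$, they arrive at a stable network with probability one.

**Remark 5.** This is the notion used in the convergence proofs of [4]. Proposition 7 of [4] identifies it with Nash equilibrium, but it is weaker. Take $k=\infty$, $c=3/2$, a directed triangle, and two further agents with one edge each into the triangle. No move is possible, yet either outer agent gains by redirecting her edge to the other. Every Nash equilibrium is stable, so our non-convergence theorem also rules out convergence to a Nash equilibrium.

### 2.4. Preliminary Observations

The dynamics form a finite Markov chain whose absorbing states are the stable networks. This gives the first observation.

**Lemma 6.** *The dynamics converge from $G$ if and only if every sequence of moves from $G$ can be extended to one that ends in a stable network.*

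**Lemma 7.** *The value of an absent edge $uv$ is the number of agents outside $R_G(u)$ that lie within distance $k-1$ of $v$. In particular, if $k=\infty$, $uv$ is addable and $u'\in R_G(u)$, then $u'v$ is addable.*

*Proof.* A shortest path from $u$ can use $uv$ only as its first edge. For the second claim, note that $R_G(u')\subseteq R_G(u)$. ∎

Throughout, let $q=\lceil c\rceil-1$. A present edge is removable exactly when its value is at most $q$.

## 3. Related Work

The closest work is that of Celis and Mousavifar [4]. Their Theorem 13 gives convergence in the directed setting for $k=\infty$, with no explicit bound on the number of moves. The proof of their Theorem 24 gives $O(n^6)$ expected rounds in the bidirected setting. The later version [5] has the same two results.

For unbounded distance, Bala and Goyal [2] analyze best responses with inertia. Derks et al. [8] prove convergence when an agent may add, remove or replace one link. Zeng [16] studies one-way flow with distance two, and considers strict equilibria and noisy best responses.

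Undirected games with a distance threshold include celebrity games [1] and the 2-neighborhood game of de la Haye et al. [7], who exhibit a cycle of improving edge swaps. Kawald and Lenzner [12] give best response cycles in other network creation games. A cycle alone does not prevent random dynamics from converging, since it may have an exit. Cycles without exits are studied by Jackson and Watts [11], and Chauhan et al. [6] construct one in a game with link failures. Fabrikant and Papadimitriou [10] and Mirrokni and Skopalik [13] prove PSPACE-hardness for the dynamics of other classes of games by simulating space-bounded computation, and we follow that approach.

Our construction borrows the shift structure of Kautz graphs [9], which appear in [4] in the study of efficiency. The ring oscillator, the cross-coupled NAND latch and the C-element [14] are standard in circuit design. What is new is their realization in this game, where no edge can be forbidden or frozen by the designer.

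## 4. Dynamics

Our main result is the following classification.

**Theorem 8.** *Let $c\ge1$. The directed edge dynamics converge from every network, on every number of agents, if and only if $k=1$ or $k=\infty$.*

*Proof.* If $k=1$, every potential edge always has value one, so it changes at most once. The other cases are Theorem 9 and, with Lemma 6, Theorem 17. ∎

### 4.1. The Directed Setting ($k<\infty$)

Fix an integer $k\ge2$ and a cost $c\ge1$.

**Theorem 9.** *For all sufficiently large $n$, there is a network on $n$ agents from which no sequence of moves leads to a stable network.*

The proof reduces the game to a simpler process.

**Definition 10 (Circuit).** A *circuit* $D$ is a nonempty finite directed graph without loops or parallel arcs. Its vertices are called *gates*, and $|D|$ counts its gates and arcs. The out-neighbors of a gate $x$ are its *inputs*. They form the set $N(x)$, and we write $N[x]=N(x)\cup\{x\}$.

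A *configuration* $\sigma$ declares each gate on or off. Let $f_\sigma(x)$ be the number of inputs of $x$ that are off. Gate $x$ *can switch* if it is off and $f_\sigma(x)>c$, or if it is on and $f_\sigma(x)<c$. The configuration is *safe* if, for all distinct gates $x,x'$, at most $c$ gates of $N(x)\cap N[x']$ are off.

**Lemma 11 (Simulation).** *For every circuit $D$ there is $n_0\le (O(k(k+c)|D|))^k$ with the following property. For every $n\ge n_0$, there are distinct networks $G_\sigma$ on $n$ agents, one for each configuration $\sigma$. If $k\ge3$ or $\sigma$ is safe, the moves from $G_\sigma$ lead exactly to the networks $G_{\sigma'}$ in which $\sigma'$ arises from $\sigma$ by switching one gate that can switch. For fixed $k$ and $c$, the network $G_\sigma$ on $n_0$ agents can be built in polynomial time.*

A *pad* is a gate that has no inputs, starts off, and is an input of just one gate. It never switches. To *pad* a circuit is to give each of its gates $q$ pads as additional inputs. We call the original gates and inputs *proper*. If a proper gate has $j$ proper inputs that are off, then:

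- for non-integer $c$, it can turn on when $j\ge1$ and turn off when $j=0$;
- for integer $c$, it can turn on when $j\ge2$ and turn off when $j=0$.

*Proof of Theorem 9.* By Lemma 11, it suffices to find a circuit in which all configurations are safe, and a starting configuration after which some gate can always switch.

If $c$ is not an integer, pad a directed triangle. A proper gate can switch exactly when it has the same state as its proper input. On an odd cycle, some gate always does. Clearly $|N(x)\cap N[x']|\le1$ for $x\ne x'$.

If $c$ is an integer, take gates $(i,a)\in\mathbb Z_3\times\mathbb Z_3$, and call $i$ the *layer*. The inputs of $(i,a)$ are the two gates $(i-1,b)$ with $b\ne a$. Pad this circuit. Two gates in one layer share one input, and gates in different layers share none. If $x'$ is an input of $x$, they lie in different layers. Hence again $|N(x)\cap N[x']|\le1$.

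A proper gate can now switch exactly when both of its proper inputs have the same state as itself. Give each gate of layer $i\in\{0,1,2\}$ a counter $\tau=i$, and add $3$ to it whenever the gate switches. Start with only layer $1$ on, so that a gate is on exactly when its counter is odd. We claim that
$$\tau(y)-\tau(x)\in\{-1,2\}\quad\text{whenever $y$ is a proper input of $x$.}\tag{1}$$

This holds initially. Given (1), gate $x$ can switch exactly when both of its differences equal $2$, and after the switch both equal $-1$. Now let $w$ be a gate that has $x$ as an input. The two inputs of $x$ together have the whole layer of $w$ as inputs, so $w$ is an input of some input $y$ of $x$. Just before $x$ switches,
$$\tau(w)\ge\tau(y)-1=\tau(x)+1.$$
Thus $\tau(x)-\tau(w)$ equals $-1$ before the switch and $2$ after it, and (1) is preserved.

By (1), a gate with the smallest counter has both differences equal to $2$, so it can switch. ∎

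It remains to prove Lemma 11. A *frame* will encode the circuit. A surrounding set of *words* will make every unintended move unprofitable.

**The frame.** For each gate $x$, create vertices $p_x,t_x,o_x$. For each arc $xy$ of $D$, define a *target* $z_{xy}$. If $k=2$, put $z_{xy}=t_y$. If $k\ge3$, let $z_{xy}$ be a new vertex and add the edge $t_yz_{xy}$. Then add three directed paths with new interior vertices:

- from $p_x$ to $p_y$, with $\max(1,k-2)$ edges;
- from $t_x$ to $z_{xy}$, with $k-1$ edges;
- from $o_x$ to $z_{xy}$, with $k$ edges.

Write $T(x)=\{z_{xy}:y\in N(x)\}$.

Give $p_x,t_x,o_x$ the *color* $x$. Give every other vertex a new color $a$ of its own, and add an isolated vertex $o_a$ of that color. Thus each color $a$ has a *default* vertex $o_a$. Call the resulting graph $H$ and its vertices *ports*. The out-neighbors of a port have distinct colors, all different from its own.

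The *rung* of gate $x$ is the potential edge $p_xt_x$. Let $H_\sigma$ consist of $H$ and the rungs of the gates that are on.

**The words.** Give each port $g$ a private set $B_g$ of $k+\lceil c\rceil+2$ *letters*. Colors and letters are both called *symbols*. A *word* is a string of symbols in which consecutive symbols differ, and which is either

- a color followed by between $1$ and $k-1$ letters, or
- a string of $k$ letters.

The agents are the ports and the words. There are $O(k|D|)$ ports and $O(k(k+c)|D|)$ symbols, so the number $n_0$ of agents satisfies the stated bound. The *label* of a port is its color, and the label of a word is the word itself. Let $\lambda(v)$ be the last symbol of the label of $v$.

For each agent $v$ and each symbol $\alpha\ne\lambda(v)$, there is exactly one *fixed edge* from $v$ to an agent whose label ends in $\alpha$. Its head is determined as follows.

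1. If $\alpha$ is a letter, append it to the label of $v$, and drop the first symbol if the length exceeds $k$. The head is the resulting word.
2. If $H$ has an edge from $v$ to a port $g$ of color $\alpha$, the head is $g$.
3. If $v$ is a word of length $k$ whose last $k-1$ symbols lie in $B_g$, and $g$ has color $\alpha$, the head is $g$. This rule does not apply if $v$ begins with the color of a gate $x$ and $g\in T(x)$.
4. In all other cases, the head is the default $o_\alpha$.

The network $G_\sigma$ consists of the fixed edges and the rungs of the gates that are on. No rung is a fixed edge, since $\lambda(p_x)=\lambda(t_x)$. To *spell* a string from $v$ is to follow the fixed edges of its symbols in order.

By induction on $j$, every walk $v_0,\dots,v_j$ in $G_\sigma$ has the following property:
$$\operatorname{label}(v_j)\ \text{ is a suffix of }\ \operatorname{label}(v_0)\,\lambda(v_1)\cdots\lambda(v_j).\tag{2}$$

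**Lemma 12.** *The following hold in $H_\sigma$.*

*(a) Every default has distance at least $k$ to every target.*

*(b) The port $p_x$ has distance at most $k$ to $z_{xy}$ if and only if $x$ or $y$ is on.*

*(c) The port $t_x$ has distance exactly $k-1$ to each vertex of $T(x)$. Every other port is within distance $k-1$ of at most one vertex of $T(x)$, with one exception. When $k=2$, a port $t_{x'}$ is within distance one of those $z_{xy}$ with $y\in N[x']$.*

*Proof.* Every edge leaving a default starts a path of $k$ edges whose interior vertices have no other outgoing edges. This gives (a).

Let $k=2$. The only walks of at most two edges from $p_x$ to $t_y$ are $p_xp_yt_y$ and $p_xt_xt_y$, which gives (b). For (c), the out-neighbors of $t_{x'}$ are the $t_y$ with $y\in N(x')$. Every port not of the form $t_{x'}$ is not a target and has at most one target as an out-neighbor.

Let $k\ge3$. Targets have no outgoing edges. A walk from $p_x$ to $z_{xy}$ traverses some number $i$ of paths between $p$-vertices and then one rung. It ends either with the edge $t_yz_{xy}$, in which case $i\ge1$, or with the path from $t_x$. Its length is $i(k-2)+2$ or $i(k-2)+k$, respectively. This is at most $k$ exactly when $i=1$ or $i=0$, respectively, which gives (b).

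For (c), the claim about $t_x$ is clear. A port $t_{x'}$ with $x'\ne x$ has a path to no vertex of $T(x)$ other than $z_{xx'}$. A target, or an interior vertex of a path to a target, has a path to just one target. Defaults are covered by (a).

Finally, start at $p_y$ or inside a path ending at $p_y$. A walk of at most $k-1$ edges to a target has at most $k-3$ edges before its rung, so that rung is $p_yt_y$. At most $k-2$ edges remain, so the only vertex of $T(x)$ at which the walk can end is $z_{xy}$. ∎

**Lemma 13.** *No fixed edge is removable in $G_\sigma$.*

*Proof.* Consider the fixed edge from $v$ with symbol $\alpha$. Take a word $w=\alpha b_1\cdots b_{k-1}$ such that $b_1$ does not occur in the label of $v$. At most $k+1$ letters are excluded as $b_1$, so there are more than $c$ such words. Agent $v$ reaches $w$ by spelling it.

Suppose that a walk from $v$ to $w$ has $j\le k$ edges, and apply (2). If $j\le k-2$, then $b_1$ occurs in the label of $v$. If $j=k-1$, then $\alpha=\lambda(v)$. Both are false. So $j=k$, and the first edge leads to an agent whose label ends in $\alpha$. The fixed edge under consideration is the only such edge from $v$. Hence its value exceeds $c$. ∎

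**Lemma 14.** *A walk of at most $k$ edges in $G_\sigma$ from a port $g$ to a target either lies in $H_\sigma$, or has exactly $k$ edges and ends with an edge of type 3 from a word that begins with the color of $g$.*

*Proof.* Suppose that the walk does not lie in $H_\sigma$, and consider its last edge outside $H_\sigma$. This edge ends at a port, so it has type 3 or 4. By Lemma 12(a), it cannot end at a default. Hence it has type 3, and its tail is a word of length $k$ that ends in $k-1$ letters. By (2), the walk needs at least $k-1$ edges to get from $g$ to this word. It therefore uses exactly $k-1$, and the word begins with the color of $g$. ∎

**Lemma 15.** *In $G_\sigma$, every agent reaches every agent, except that $p_x$ fails to reach $z_{xy}$ when $x$ and $y$ are both off.*

*Proof.* An agent $v$ reaches a word by spelling it, omitting the first symbol if that symbol is $\lambda(v)$.

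To reach a port $g$, she spells letters $b_1,\dots,b_{k-1}\in B_g$, each different from the preceding symbol. This leads to the word $\lambda(v)b_1\cdots b_{k-1}$. By rule 3, this word has an edge to $g$, unless $\lambda(v)$ is the color of a gate $x$ and $g\in T(x)$.

In the exceptional case, $v$ is one of $p_x,t_x,o_x$. The last two reach $T(x)$ in $H$. No edge of type 3 leads from a word beginning with $x$ into $T(x)$. So by Lemma 14, $p_x$ reaches a vertex of $T(x)$ only if it does so in $H_\sigma$. Now apply Lemma 12(b). ∎

**Lemma 16.** *In $G_\sigma$, every word is within distance $k-1$ of at most one vertex of $T(x)$, for each gate $x$.*

*Proof.* Consider a walk of at most $k-1$ edges from a word $w$ to a target, and let $g$ be its first port. From $g$ onward it lies in $H_\sigma$, by Lemma 14. So $g$ is not a default, by Lemma 12(a), and it is entered by an edge of type 3.

The tail of that edge is obtained from $w$ by at most $k-2$ edges of type 1. Its last $k-1$ symbols therefore include $\lambda(w)$. Hence $\lambda(w)\in B_g$, and $w$ determines $g$.

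At most $k-2$ edges remain after $g$. If $k=2$, the target is $g$ itself. If $k\ge3$, Lemma 12(c) shows that these edges lead to no vertex of $T(x)$ when $g=t_x$, and to at most one otherwise. ∎

*Proof of Lemma 11.* First let $n=n_0$. By Lemma 13, only rungs can be removable. By Lemma 15, the rung of $x$ has value $f_\sigma(x)$, whether it is present or absent. So rungs change exactly as gates switch.

It remains to exclude other additions. By Lemma 15, the tail of an addable edge must be some $p_x$ with $x$ off, and the agents she fails to reach all lie in $T(x)$. Consider a head $w\ne t_x$. By Lemmas 7, 12(c), 14 and 16, the edge $p_xw$ has value at most $1\le c$, unless $k=2$ and $w=t_{x'}$. In that case its value is the number of gates of $N(x)\cap N[x']$ that are off. This is at most $c$ when $\sigma$ is safe.

For $n>n_0$, add $n-n_0$ copies of one default. Each copy has the same out-neighbors as that default, and no incoming edge. The proofs of Lemmas 13 and 15 show that its edges are not removable and that it reaches all original agents. A copy is within distance $k-1$ of no target, by Lemmas 12(a) and 14. So an edge into a copy has value $1\le c$, and the copies create no new moves. ∎

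### 4.2. The Directed Setting ($k=\infty$)

Here $c>0$ is arbitrary.

**Theorem 17.** *Let $k=\infty$. From every network with $m$ edges, some sequence of moves with at most $3n$ additions leads to a stable network. This sequence has at most $m+6n$ moves.*

The overall plan of merging large components and then growing the one that remains is due to [4]. The linear bound comes from a new potential.

By a *component* we mean a strongly connected component. It is a *sink* if no edge leaves it, and *large* if it has at least $q+2$ vertices. A large component has more than $c$ vertices. A network is *pruned* if it has no removable edge. It is *centered at* $C$ if $C$ is its only large component, $C$ is a sink, and every agent reaches $C$.

**Definition 18 (Potential).** A partition of a component $C$ defines a *quotient* $Q$. Its vertices are the classes, and it has one edge from a class to a different class whenever the network has such an edge. Let
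$$\mu(Q)=|E(Q)|-|V(Q)|+1 .$$
The *score* of the partition is $|V(Q)|-q\,\mu(Q)$, and $\Phi(C)$ is the largest score of any partition.

Every quotient is strongly connected. So $\mu(Q)\ge0$, and $\mu(Q)\ge1$ if there are at least two classes. Hence $1\le\Phi(C)\le n$, and $\Phi(C)\ge2$ implies that $C$ is large.

*Proof of Theorem 17.* Suppose first that $c\le1$. While there is an addable edge, add one whose tail lies in a sink. Such an edge exists by Lemma 7. Each addition lowers the number of components or the number of sinks, and raises neither, so there are at most $2n$ additions. Then delete removable edges until none remain. These edges have value zero, so no set $R_G(v)$ changes and no edge becomes addable.

Now let $c>1$, so that $q\ge1$. We proceed in three steps.

1. While there are two large components, merge them. If one does not reach the other, an edge from the first to the second is addable, so two additions suffice. Every new cycle meets one of the two components, so the number of large components falls. There are at most $n/3$ of them, so this step uses at most $2n/3$ additions.

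2. Delete removable edges until the network is pruned. By Lemma 19, there is still at most one large component. Every sink is now large or an isolated vertex. Indeed, an edge inside a sink $C$ has value at most $|C|-1$, and an edge into a one-vertex sink has value at most $1\le q$.

   If there is no large component, the network is empty, and hence stable. Otherwise the large component $C$ is a sink that every non-isolated vertex reaches. Give each isolated vertex one edge into $C$. This uses at most $n$ additions and leaves a pruned network centered at $C$.

3. While there is an addable edge, add one whose tail lies in $C$ (Lemma 7), and prune again.

By Lemma 20, an addition in step 3 replaces $C$ by a sink of strictly greater potential, which is therefore at least $2$. By Lemma 19, the subsequent deletions do not lower this potential, so the sink stays large. They also create no other large component. A deletion outside the sink cannot cut its tail off from the sink, since that edge would have value greater than $q$.

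Thus the network remains centered, and each repetition of step 3 raises the integer $\Phi$ by at least one. There are fewer than $n$ repetitions, and the final network is stable. In total there are at most $3n$ additions, and hence at most $m+3n$ deletions. ∎

**Lemma 19.** *Let $xy$ be removable. Let $K$ and $K'$ be the components of $x$ before and after its deletion. Then $|K\setminus K'|\le q$, and the number of large components does not increase. If $K$ is a sink, then $K'$ is a sink, every agent that reached $K$ reaches $K'$, and $\Phi(K')\ge\Phi(K)$.*

*Proof.* A shortest path to $x$ does not use $xy$, so every agent that reached $x$ still does. Hence $K'=K\cap R_{G-xy}(x)$, which omits at most $q$ vertices of $K$. Components other than $K$ do not change. If $K$ is a sink, then $K'=R_{G-xy}(x)$ is a sink too.

Restrict an optimal partition of $K$ to $K'$. The new quotient is a subgraph of the old one, and some number $d\le q$ of classes disappear. If $d=0$, the score does not fall.

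If $d\ge1$, the quotient loses an outgoing edge of each vanished class. By strong connectivity, it also loses an edge from a surviving class to a vanished one. So it loses at least $d+1$ edges, and $\mu$ falls by at least one. The score changes by at least $q-d\ge0$. ∎

**Lemma 20.** *Let $q\ge1$, and let $G$ be pruned and centered at $C$. If $u\in C$ and $uv$ is addable, then $G+uv$ is centered at $C^+=R_G(v)$, and $\Phi(C^+)\ge\Phi(C)+1$.*

*Proof.* The first claim holds because every agent reaches $C$ and no edge leaves $R_G(v)$. Let $S=C^+\setminus C$. Then $|S|>c>q$.

In $G$, give the vertices of $C$ *height* zero. A vertex of $S$ has height $h+1$ if it has exactly one outgoing edge and the head of that edge has height $h$. Other vertices have no height. A vertex of height $h$ reaches exactly $h$ vertices outside $C$.

We claim that if $x\in S$ has an edge $xy$ to a vertex of height at most $q$, then $x$ has no other outgoing edge. Suppose that $xy'$ is another one. There are two cases.

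- If $x$ reaches $C$ in $G-xy$, then the value of $xy$ is at most the height of $y$. So $xy$ is removable.
- Otherwise, let $Z=R_{G-xy}(x)$. Each vertex of $Z$ reaches $C$ in $G$, and only through $xy$, so it reaches $x$. Thus $Z$ lies in the component of $x$, which is not large, and $|Z|\le q+1$. Any vertex lost by deleting $xy'$ lies on a simple path from $x$ that starts with $xy'$, and hence lies in $Z\setminus\{x\}$. So $xy'$ is removable.

Both cases contradict that $G$ is pruned, which proves the claim.

Let $x_1,\dots,x_r$ be the vertices of height one. For $1\le h\le q$, let $L_{i,h}$ consist of the vertices of height $h$ whose path to $C$ passes through $x_i$. Let $L$ be the rest of $S$. Since $|S|>q$, we have $v\in L$. Follow a path from $v$ to $x_i$ backwards. By the claim, it passes through heights $1,2,\dots,q$, so every $L_{i,h}$ is nonempty.

Extend an optimal partition of $C$ by these $rq+1$ classes. By the claim, the only new quotient edges are one edge from the class of $u$ to $L$ and, for each $i$, the $q+1$ edges of a path
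$$L\to L_{i,q}\to\cdots\to L_{i,1}\to\text{a class of }C.$$
Hence $\mu$ rises by $r$, and the score rises by $(rq+1)-qr=1$. ∎

### 4.3. The Bidirected Setting ($c_s,c_\ell>0$)

As in [4], we use the fact that half of a connection is useless. A drift argument turns this into a better bound.

**Theorem 21.** *For every $k$ and all $c_s,c_\ell>0$, the bidirected edge dynamics arrive at a stable network within $8n^4$ rounds in expectation, from any initial network.*

*Proof.* Give the ordered pair $(u,v)$ weight $0$, $3$ or $4$ according to whether none, one or both of $s_{uv}$ and $\ell_{vu}$ are present. Let $M=2n(n-1)$ be the number of potential edges.

A pair of weight $0$ never changes, since either edge alone brings no benefit. For the same reason, the edge present in a pair of weight $3$ is removable. In one round, the expected change in such a pair's weight is therefore at most $(-3+1)/M$. A pair of weight $4$ cannot gain weight, and its expected change is at most $-1/M$ if one of its edges is removable.

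So the total weight falls by at least $1/M$ in expectation in every round that starts in an unstable network. It is nonnegative and initially at most $4n(n-1)$. The expected number of such rounds is thus at most $4n(n-1)M\le8n^4$. ∎

## 5. The Complexity of Convergence

We return to the directed setting with finite $k$.

**Theorem 22.** *Fix an integer $k\ge3$ and $c\ge1$, or fix $k=2$ and $c\ge10$.*

*(a) It is PSPACE-complete to decide whether the dynamics converge from a given network. Hardness holds even if the probability of arriving at a stable network is promised to be $0$ or $1$.*

*(b) For all large $n$, there is a network on $n$ agents from which the dynamics converge, but every sequence of moves to a stable network has length $2^{\Omega(n^{1/(2k)})}$.*

*Proof.* Reachability between networks by moves can be decided in nondeterministic polynomial space. Hence it can be decided in polynomial space, by Savitch's theorem that NPSPACE equals PSPACE [15]. Membership in PSPACE follows from Lemma 6.

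*Programs.* Consider programs that operate on a finite set of data bits with given initial values. An instruction halts, or assigns a constant to a bit and jumps, or tests a bit and jumps accordingly. Deciding whether such a program halts is PSPACE-hard: a machine with a polynomially bounded binary tape becomes a program with one group of instructions for each state and head position. By inserting dummy instructions, we may assume that no instruction jumps to itself and no two instructions jump to each other.

*Rules.* Introduce one further bit for each instruction. Let $P$ be the set of instructions whose bit is $1$. Initially, $P$ contains only the first instruction. We replace the program by rules, each of which flips one bit when its *guard* holds.

- Suppose that instruction $i$ sets $d:=\beta$ and jumps to $i'$. Flip $d$ when $P=\{i\}$ and $d\ne\beta$. Flip $i'$ when $P=\{i\}$ and $d=\beta$.
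- Suppose that $i$ jumps to $i_\beta$ when $d=\beta$. For each $\beta\in\{0,1\}$, flip $i_\beta$ when $P=\{i\}$ and $d=\beta$.
- For each pair $i,i'$ such that $i$ can jump to $i'$, flip $i$ when $P=\{i,i'\}$.

These rules execute the program. Exactly one guard holds until $P$ consists of a halting instruction, and then none does. Each guard is a conjunction of literals that fixes the old value of the flipped bit. Since $|P|\le2$ throughout, no guard ever has more than four false literals.

*A NAND circuit.* Create a gate for each literal and each rule. The inputs of a rule are the literals of its guard and all other rules. The inputs of a literal are its negation and the rules that make it true.

For the moment, use NAND switching: a gate can turn on when some input is off, and turn off when all inputs are on. A *rest configuration* has all rules on, and has exactly the true literals on. We start in the rest configuration of the initial bit values.

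In a rest configuration, a gate can switch exactly when it is a rule whose guard holds. Suppose that $\rho$ is this rule and that it makes the literal $\ell$ true. Then the following switches occur.

1. The rule $\rho$ turns off. While it is off, all other rules stay on.
2. The literal $\ell$ turns on, since its input $\rho$ is off.
3. The literal $\bar\ell$ turns off, since all its inputs are now on.
4. The rule $\rho$ turns on, since $\bar\ell$ belongs to its guard.

At each stage, the gate named is the only one that can switch. The result is the next rest configuration. No gate ever has more than five inputs that are off.

*From NAND switching to Definition 10.* If $c$ is not an integer, padding the circuit gives exactly NAND switching.

If $c$ is an integer, first replace each gate by two twins, each having both twins of every original input as its inputs. Then pad. While all twins agree, the number of proper inputs that are off is even, so the switching rule is that of NAND.

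Suppose that one twin of the unique switchable gate $x$ has switched. It cannot switch back, and its twin can still switch. Consider any other gate that has $x$ as an input. If all its other proper inputs are on, it sees exactly one proper input off and cannot switch. Otherwise it is already on, because it could not switch before, and it stays on. Gates that do not have $x$ as an input are unaffected. So the second twin switches next, and the doubled circuit follows the NAND circuit.

In both cases, no gate ever has more than ten proper inputs that are off. Since pads are private, every configuration that occurs is safe when $c\ge10$. Thus Lemma 11 applies under either hypothesis of the theorem. It gives a network from which the dynamics converge if the program halts, and never stabilize otherwise. This proves (a).

For (b), take a program with $O(h)$ instructions that runs an $h$-bit counter through all its values and then halts. Its circuit has size $O(h^2)$, so $n_0=O(h^{2k})$. Every sequence of moves to stability has length at least $2^h$. Given $n$, choose $h=\Theta(n^{1/(2k)})$ with $n_0\le n$. ∎

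## 6. Discussion & Future Work

For $c\ge1$, unbounded distance is essential to the convergence theorem of [4], apart from the trivial case $k=1$. Theorem 9 concerns all sequences of moves, so no other way of selecting edges can restore convergence. Its initial networks are specially constructed, however, and the behavior from typical initial networks remains to be understood.

The case $c<1$ with finite $k\ge2$ is open. There a single missing agent justifies a new edge, so an agent that misses a target has many profitable heads, and our simulation no longer controls her choice. It would also be interesting to extend Theorem 22 to $k=2$ and $1\le c<10$.

For $k=\infty$, Theorem 17 shows that a short path to convergence always exists, in contrast with Theorem 22(b). It does not show that the random dynamics find such a path quickly. Our potential controls only additions made from the large component of a pruned network, and the conjecture of fast convergence in [4] remains open.
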